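# Minimax Sampling Rates for Elliptic Tracking Problems with Constant Control Bounds and a Relaxed State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Kouri, Staudigl and Surowiec relax an almost sure pointwise state constraint to one expectation constraint. They leave open how fast the optimal control of the relaxed problem can be approximated from $N$ samples. We study this question for strongly convex tracking problems governed by a random diffusion equation with homogeneous Dirichlet conditions, on a bounded Lipschitz domain in $\mathbb R^n$, $n\ge2$, with a smooth piece of boundary. The control is distributed and has constant bounds $a<b$. The original constraint is feasible, the relaxation level is small and fixed, and sources and targets range over a large ball of $L^2$.

The minimax mean square error has order $N^{-\rho}$, with $\rho=1$ for $a<0$ and $\rho=1/2$ for $a=0$. For $a>0$ and uniformly Lipschitz conductivities, $\rho=\max\{1/2,\,4/(n+4)\}$. For $a>0$, $n=2$ and measurable conductivities with values in $[\kappa_0,\kappa_1]$,

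$$\rho=\frac{1+\beta}{2+\beta},\qquad \beta=\frac4\pi\arctan\sqrt{\kappa_0/\kappa_1}.$$

Sample average approximation attains all these rates. The online method of Kouri et al., with single samples and epoch length $\lfloor N^\vartheta\rfloor$, $0<\vartheta\le1$, has worst-case error of exact order $N^{-\vartheta/2}$. The case $a>0$, $n=3$ with measurable conductivities remains open.

**Keywords** Optimization under Uncertainty · PDE-Constrained Optimization · Expectation Constraints · Minimax Lower Bounds · Hölder Stability · Sample Average Approximation

**Mathematics Subject Classification (2010)** 35B65, 49K40, 62C20, 90C15, 90C31

## 1 Introduction

In this paper, we determine how accurately samples can locate the solution of a relaxed state-constrained control problem. Let $u_{\boldsymbol\xi}(z)$ solve a diffusion equation with random inputs $\boldsymbol\xi$ and control $z$. Kouri, Staudigl and Surowiec [10] replace the almost sure constraint $u_{\boldsymbol\xi}(z)\ge\psi$ by a bound on an expected penalty $\Phi$. This leads to

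$$\min_{a\le z\le b}\; j(z)\quad\text{subject to}\quad\Phi(z)\le\varepsilon. \tag{1.1}$$

Their online stochastic approximation (OSA) method has expected objective error and constraint violation $\mathcal O(N^{-\vartheta/2})$ when it is restarted every $\lfloor N^\vartheta\rfloor$ steps.

Two questions about the controls are left open in [10]. Remark 7 there observes that the usual arguments for strongly convex objectives do not seem to survive sampling of the constraint. Section 5 there uses sample average approximation (SAA) as a benchmark, without a convergence result for it.

We treat both questions for the tracking objective, distributed control and constant bounds. Under the assumptions of Theorem 3, the best worst-case value of $\mathbb E\|\hat z_N-z^\star_\varepsilon\|^2_{L^2}$ over all methods has order $N^{-\rho}$. The exponent is given in Table 1, where

$$\beta\triangleq\frac4\pi\arctan\sqrt{\kappa_0/\kappa_1}\in(0,1). \tag{1.2}$$

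| Lower control bound | Dimension | Conductivity in $[\kappa_0,\kappa_1]$ | $\rho$ |
|---|---|---|---|
| $a<0$ | $n\ge2$ | measurable or Lipschitz | $1$ |
| $a=0$ | $n\ge2$ | measurable or Lipschitz | $1/2$ |
| $a>0$ | $n=2,3$ | Lipschitz | $4/(n+4)$ |
| $a>0$ | $n=2$ | measurable | $(1+\beta)/(2+\beta)$ |
| $a>0$ | $n\ge4$ | measurable or Lipschitz | $1/2$ |

**Table 1** The minimax exponent $\rho$.

Thus a single scalar expectation constraint makes the Monte Carlo exponent depend on the sign of $a$, the space dimension and the contrast of the material. For example, let $a>0$, $n=2$ and $\kappa_1=3\kappa_0$. The rate is then $N^{-2/3}$ for Lipschitz conductivities and $N^{-5/8}$ for measurable ones.

The proof has two parts.

1. We show that the path $\varepsilon\mapsto z_\varepsilon^\star$ is $\rho$-Hölder continuous away from $\varepsilon=0$. The constraint registers a change of the control through a weighted $L^1$ norm, whereas the error is measured in $L^2$. Elliptic regularity limits how strongly that change can concentrate.
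2. We construct problems in which the control leaves its lower bound in a spike that is as narrow as regularity permits. For measurable conductivities, the spike is produced by a checkerboard with a random centre.

The rates are worst-case rates. The hard instances depend on $N$, and the constants depend on $\varepsilon$.

For a deterministic feasible set, the mean square rate $N^{-1}$ is known for SAA [11] and for projected stochastic gradients [5]. Römisch and Surowiec [15] obtain the corresponding rate for elliptic problems and point out that their method does not cover random constraints. Local minimax results for deterministic constraints are given in [4, 9]. With sampled constraints, root-$N$ asymptotics are classical in finite dimensions under nondegeneracy conditions [16, Chap. 5].

Without such conditions, the best bound we know for the squared distance is $\mathcal O(N^{-1/2})$, obtained by Boob, Deng and Lan [2]. It reflects the square-root stability of general perturbation theory [1, Chap. 4]. Zhang and Lan [20] show that strong convexity need not improve the rate $N^{-1/2}$ for function values of nested problems. The online results [18], on which OSA is based, and [19] concern regret and violation. None of these works identifies the exponent for an elliptic problem.

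Our use of regularity is closest to that of Hintermüller, Schiela and Wollner [7]. They interpolate between $L^1$ and Hölder norms to obtain dimension-dependent bounds for the deterministic Moreau–Yosida path. The exponent $\beta$ and the checkerboard solution come from Piccinini and Spagnolo [13]; see also [8]. The passage from a modulus of continuity to a minimax lower bound is standard [3, 17].

Section 2 collects the elliptic estimates, and Section 3 proves the regularity of the path. Section 4 treats SAA and OSA. Section 5 contains the examples and the minimax theorem.

## 2 Notation and PDE Description

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(D)$, and $\|\cdot\|_q$ for the norm of $L^q(D)$. The distance from $x$ to $\partial D$ is $d(x)$, and $D_\ell\triangleq\{x\in D\mid d(x)>\ell\}$. The mean of $u$ over the ball $B_r(x)$ is $(u)_{x,r}$, and $B_r\triangleq B_r(0)$.

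**Assumption 1** *The following data are fixed.*

1. *A bounded connected Lipschitz domain $D\subset\mathbb R^n$, $n\ge2$, whose boundary is $C^2$ near at least one point.*
2. *Real numbers $a<b$, $0<\kappa_0<\kappa_1$ and $\nu,K,\varepsilon>0$.*
3. *A regular penalty $\varphi$ in the sense of [10]: $\varphi$ is convex, has a Lipschitz derivative, vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$.*

The smooth piece of boundary is used only in Example 2. The letters $c,C$ denote positive constants that depend only on the data in Assumption 1. Any further dependence is displayed, as in $c(\ell)$. We write $X\asymp Y$ for $cY\le X\le CY$.

Given a conductivity $\kappa(\cdot,\xi)$, let $S_\xi g\in H_0^1(D)$ be the weak solution of $-\nabla\cdot(\kappa(\cdot,\xi)\nabla u)=g$. The state is

$$u_\xi(z)\triangleq S_\xi\big(z+f(\cdot,\xi)\big).$$

**Definition 1 (Instances)** An *instance* consists of a target $u_d$ with $\|u_d\|\le K$, a random element $\boldsymbol\xi$ of a measurable space $\Xi$, and jointly measurable fields $\kappa,f,\psi$. For every $\xi\in\Xi$ we require $\psi(\cdot,\xi)\in H^1(D)\cap C(\overline D)$, $\psi(\cdot,\xi)\le0$ on $\partial D$, and

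$$\kappa_0\le\kappa(\cdot,\xi)\le\kappa_1,\qquad \|f(\cdot,\xi)\|\le K,\qquad u_\xi(b)\ge\psi(\cdot,\xi). \tag{2.1}$$

The class of all instances is $\mathfrak C_\infty$. The subclass in which $\|\nabla\kappa(\cdot,\xi)\|_\infty\le K$ for every $\xi$ is $\mathfrak C_{\rm Lip}$.

These classes are the entries "measurable" and "Lipschitz" of Table 1. By the maximum principle, the last condition in (2.1) says that the original state constraint is feasible, as in [10, Assumption 3].

We use three standard facts, all uniform in $\xi$.

- **(E1)** $S_\xi$ is self-adjoint and order preserving on $L^2(D)$. Moreover, $\|S_\xi g\|_{H^1}\le C\|g\|$ and $\|S_\xi g\|_\infty\le C\|g\|_\infty$ [6, Thms. 8.1, 8.3, 8.16].
- **(E2)** $S_\xi g\in C(\overline D)$ for bounded $g$. If $n\le3$, then $\|S_\xi g\|_{C^{0,\gamma}(\overline D)}\le C\|g\|$ for some fixed $\gamma>0$ [6, Thms. 8.16, 8.29].
- **(E3)** If $g\ge0$, then $S_\xi g\ge c(\ell)\|S_\xi g\|_{L^1(D_\ell)}$ on $D_\ell$. This is the weak Harnack inequality [6, Thm. 8.18], applied along chains of balls.

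We also use the Wirtinger inequality of Piccinini and Spagnolo [13], restated in [14, Lemma 1]. If $\kappa_0\le k\le\kappa_1$ and $w$ is a $2\pi$-periodic $H^1$ function with $\int_0^{2\pi}kw=0$, then

$$\int_0^{2\pi}kw^2\le\beta^{-2}\int_0^{2\pi}k\,(w')^2. \tag{2.2}$$

**Lemma 1** *Suppose that one of the following holds:*

1. *$n\le3$, $\|\nabla\kappa(\cdot,\xi)\|_\infty\le K$ and $s=2-n/2$;*
2. *$n=2$ and $s=\beta$.*

*Then $u=S_\xi g$ satisfies*

$$|u(x)-(u)_{x,r}|\le C(\ell)\,\|g\|\,r^s\qquad\forall\,x\in D_\ell,\ 0<r\le\ell.$$

*Proof* In the first case, $-\Delta u=(g+\nabla\kappa\cdot\nabla u)/\kappa$, so $\|\Delta u\|\le C\|g\|$. On $B_r(x)$, write $u=w+y$ with $w$ harmonic and $y\in H_0^1(B_r(x))$. Scaling (E2) from the unit ball gives $\|y\|_\infty\le Cr^{2-n/2}\|g\|$. The mean value property of $w$ proves the claim.

In the second case, put $E_w(r)\triangleq\int_{B_r(x)}\kappa|\nabla w|^2$. Suppose first that $\nabla\cdot(\kappa\nabla w)=0$, and let $\bar w$ be the $\kappa$-weighted mean of $w$ on $\partial B_r(x)$. For almost every $r$, Cauchy–Schwarz and (2.2) give

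$$
\begin{aligned}
E_w(r)&=\int_{\partial B_r(x)}\kappa\,(w-\bar w)\,\partial_rw\\
&\le\frac r\beta\Big(\int_{\partial B_r(x)}\kappa|\partial_{\rm tan}w|^2\Big)^{1/2}\Big(\int_{\partial B_r(x)}\kappa|\partial_rw|^2\Big)^{1/2}\le\frac r{2\beta}E_w'(r).
\end{aligned}
$$

Hence $E_w(r/2)\le2^{-2\beta}E_w(r)$.

Now split $u=w+y$ on $B_r(x)$, where $w$ solves the homogeneous equation and $y\in H_0^1(B_r(x))$. Then $E_w(r)\le E_u(r)$, and Poincaré's inequality gives $E_y(r)\le Cr^2\|g\|^2$. Therefore

$$(r/2)^{-\beta}E_u(r/2)^{1/2}\le r^{-\beta}E_u(r)^{1/2}+Cr^{1-\beta}\|g\|.$$

Since $\beta<1$, iteration from $r=\ell$ yields $E_u(r)^{1/2}\le C(\ell)\|g\|r^\beta$. In the plane, Poincaré's inequality also gives $|(u)_{x,r}-(u)_{x,r/2}|\le CE_u(r)^{1/2}$. Summing over dyadic radii completes the proof. ■

## 3 The Optimization Problem

### 3.1 The Objective Function and the Relaxed Constraint

Let $\mathcal Z_{\rm ad}\triangleq\{z\in L^2(D)\mid a\le z\le b\}$. The projection $P$ onto $\mathcal Z_{\rm ad}$ is pointwise truncation. With $\theta(z,\xi)\triangleq\psi(\cdot,\xi)-u_\xi(z)$, define

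$$J(z,\xi)\triangleq\tfrac12\|u_\xi(z)-u_d\|^2+\tfrac\nu2\|z\|^2,\qquad F(z,\xi)\triangleq\int_D\varphi(\theta(z,\xi))\,dx.$$

In (1.1), $j(z)\triangleq\mathbb E[J(z,\boldsymbol\xi)]$ and $\Phi(z)\triangleq\mathbb E[F(z,\boldsymbol\xi)]$. The function $j$ is $\nu$-strongly convex, $\Phi$ is convex, and $\Phi(b)=0$. Thus (1.1) has a unique solution $z^\star_{\varepsilon'}$ at every level $\varepsilon'\ge0$. The gradients are

$$\nabla j(z)=\nu z+\mathbb E\big[S_{\boldsymbol\xi}(u_{\boldsymbol\xi}(z)-u_d)\big],\qquad p(z)\triangleq-\nabla\Phi(z)=\mathbb E\big[S_{\boldsymbol\xi}\varphi'(\theta(z,\boldsymbol\xi))\big]. \tag{3.1}$$

Both are Lipschitz on $L^2(D)$ with constant $C$. We set $\mathcal L_\lambda\triangleq j+\lambda\Phi$.

### 3.2 Pointwise and Uniform Bounds

**Lemma 2** *The following statements hold for every instance.*

1. *On $\mathcal Z_{\rm ad}\times\Xi$, the quantities $J$, $F$, $\|\nabla J\|$ and $\|\nabla F\|$ are at most $C$. Moreover, $0\le p(z)\le C$ for $z\in\mathcal Z_{\rm ad}$.*
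2. *If $z\in\mathcal Z_{\rm ad}$ and $\Phi(z)\ge\varepsilon/2$, then $\|b-z\|_1\ge c$, and $p(z)\ge c(\ell)$ on $D_\ell$ for every $\ell>0$.*
3. *Let $\varepsilon'\ge\varepsilon/2$ and $z=z^\star_{\varepsilon'}$. There is $\lambda\in[0,C]$ such that $z$ minimizes $\mathcal L_\lambda$ over $\mathcal Z_{\rm ad}$ and $\lambda(\Phi(z)-\varepsilon')=0$. Furthermore,*

$$z=P(v),\qquad v\triangleq z-\nu^{-1}\nabla\mathcal L_\lambda(z)=\mathbb E[S_{\boldsymbol\xi}g_{\boldsymbol\xi}]\quad\text{with }\|g_\xi\|\le C. \tag{3.2}$$

*Proof* By (2.1) and (E1), $\theta(z,\xi)\le S_\xi(b-z)\le C$. Hence $\varphi(\theta)$ and $\varphi'(\theta)$ take values in $[0,C]$, and the first statement follows from (E1).

For the second statement, convexity gives

$$\varepsilon/2\le\Phi(z)-\Phi(b)\le(p(z),b-z).$$

Both factors are bounded, so $\|b-z\|_1\ge c$ and $\|p(z)\|_1\ge c$. Since $p(z)\le C$, we also have $\|p(z)\|_{L^1(D_\ell)}\ge c$ for all small $\ell$. Now apply (E3) under the expectation in (3.1). Larger $\ell$ are covered by inclusion.

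For the third statement, $b$ is a Slater point, so a multiplier $\lambda$ exists. The inequality $\mathcal L_\lambda(z)\le\mathcal L_\lambda(b)$ gives $\lambda\varepsilon'\le j(b)\le C$. Formula (3.2) is the optimality condition, with $\nu g_\xi=u_d-u_\xi(z)+\lambda\varphi'(\theta(z,\xi))$. ■

### 3.3 Regularity of the Relaxation Path

Fix levels $\varepsilon_1>\varepsilon_2\ge\varepsilon/2$ whose solutions $z_1,z_2$ differ, and let $\lambda_1,\lambda_2$ be multipliers. If $\lambda_2=0$ or $\Phi(z_1)\le\varepsilon_2$, uniqueness would force $z_1=z_2$. Hence $\Phi(z_2)=\varepsilon_2$, and

$$0<e\triangleq\Phi(z_1)-\Phi(z_2)\le\varepsilon_1-\varepsilon_2.$$

Let $v$ be the function (3.2) for $(z_2,\lambda_2)$, and put

$$h\triangleq z_2-z_1,\qquad\delta\triangleq\lambda_2-\lambda_1,\qquad p\triangleq p(z_2),\qquad m\triangleq\min\{(v-a)_+,\,\delta p\}.$$

The next lemma replaces the unknown change $h$ by the explicit function $m$.

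**Lemma 3** *We have $\delta>0$ and*

$$\nu\|h\|^2\le\delta e, \tag{3.3}$$

$$\int_{\{v\le b\}}p\,m\,dx\le Ce, \tag{3.4}$$

$$\|h\|\le C\|m\|. \tag{3.5}$$

*Proof* Write $\mathcal L_i$ for $\mathcal L_{\lambda_i}$. The differences $\mathcal L_1(z_2)-\mathcal L_1(z_1)$ and $\mathcal L_2(z_1)-\mathcal L_2(z_2)$ are each at least $\frac\nu2\|h\|^2$, and their sum is $\delta e$. This proves (3.3) and $\delta>0$. It also shows that the first difference is at most $\delta e$.

Let $L\in[1,C]$ be a Lipschitz constant of $\nabla\mathcal L_1$. We have

$$\nabla\mathcal L_1(z_2)=\nu(z_2-v)+\delta p. \tag{3.6}$$

Set $y\triangleq L^{-1}m\mathbf 1_{\{v\le b\}}$. Wherever $y>0$, we have $z_2=v$ and $y\le v-a$. Thus $z_2-y\in\mathcal Z_{\rm ad}$. Using $Ly\le\delta p$, we obtain

$$\delta e\ge\mathcal L_1(z_2)-\mathcal L_1(z_2-y)\ge\delta(p,y)-\tfrac L2\|y\|^2\ge\tfrac\delta2(p,y).$$

This is (3.4).

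For (3.5) we use the residual argument of Pang [12]. By (3.6), the residual is

$$m'\triangleq z_2-P\big(z_2-\nu^{-1}\nabla\mathcal L_1(z_2)\big)=P(v)-P(v-\delta p/\nu),$$

so $0\le m'\le Cm$. The variational inequalities for this projection and for $z_1$ read

$$(\nabla\mathcal L_1(z_2)-\nu m',\,m'-h)\ge0,\qquad(\nabla\mathcal L_1(z_1),\,h-m')\ge0.$$

Adding them gives

$$\nu\|h\|^2\le(\nabla\mathcal L_1(z_2)-\nabla\mathcal L_1(z_1),h)\le(L+\nu)\|h\|\|m'\|.\qquad■$$

**Theorem 1** *Let Assumption 1 hold, and let the class of instances and the exponent $\rho$ be given by a row of Table 1. Every instance in the class satisfies*

$$\|z^\star_{\varepsilon_1}-z^\star_{\varepsilon_2}\|\le C|\varepsilon_1-\varepsilon_2|^\rho\qquad\forall\,\varepsilon_1,\varepsilon_2\ge\varepsilon/2.$$

*Proof* It suffices to prove $\|h\|\le Ce^\rho$. Recall that $\delta\le C$ and $e\le C$. In particular, (3.3) settles all rows with $\rho=1/2$.

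*A sufficient condition for Lipschitz dependence.* Suppose that

$$|\{a+k\le v\le b\}|\ge c\quad\text{for some }k\ge c. \tag{3.7}$$

For a fixed small $\ell$, at least half of this set lies in $D_\ell$. On that part, Lemma 2 gives $p\ge c$ and $m\ge\min\{k,c\delta\}\ge c\delta$. Hence (3.4) yields $\delta\le Ce$, and (3.3) yields $\|h\|\le Ce$.

*The case $a<0$.* We verify (3.7) by De Giorgi's level-set argument. Let $0\le w\in H_0^1(D)$ and $k>0$. Poincaré's inequality in $W_0^{1,1}(D)$, applied to $\min\{w,k\}$, gives

$$k\,|\{w\ge k\}|\le C\|\nabla w\|\,|\{0<w<k\}|^{1/2}. \tag{3.8}$$

By (3.2), $v\in H_0^1(D)$ and $\|\nabla v\|\le C$.

If $b>0$, take $w=|v|$ and $k=\frac12\min\{-a,b\}$. Either $|\{|v|<k\}|\ge|D|/2$, or (3.8) gives $|\{|v|<k\}|\ge c$. In both cases (3.7) holds.

If $b\le0$, take $w=(b-v)_+\in H_0^1(D)$. By Lemma 2,

$$c\le\|b-z_2\|_1\le k|D|+(b-a)|\{w\ge k\}|.$$

For a fixed small $k\le(b-a)/2$, it follows that $|\{w\ge k\}|\ge c$. Then (3.8) gives $|\{b-k<v<b\}|\ge c$, which implies (3.7).

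*The case $a>0$ and $n\le3$.* In the remaining rows, Lemma 1 applies with the corresponding exponent $s$. Taking expectations in (3.2) shows that $v$ satisfies the estimate of that lemma with $\|g\|\le C$. By (E2), $v$ is also bounded in $C^{0,\gamma}(\overline D)$ and vanishes on $\partial D$. Consequently, $\{v\ge a\}\subset D_\ell$ for a fixed $\ell$, and $p\ge c$ on this set.

Suppose that $\max v>b$. Then $v$ takes the value $(a+b)/2$ at some point. It stays within $(b-a)/4$ of that value on a ball of fixed radius, so (3.7) holds.

It remains to consider $v\le b$. By (3.5), $m\ne0$. Thus $W\triangleq\max v-a$ lies in $(0,b-a]$. Let $x_0$ be a maximum point and put $r\triangleq c_0W^{1/s}$. For a small fixed $c_0$, we have $r\le\ell$ and

$$v(x_0)-(v)_{x_0,r}\le Cr^s\le W/4. \tag{3.9}$$

Since $v(x_0)-v\ge0$, Markov's inequality gives $v-a\ge W/2$ on at least half of $B_r(x_0)$. With $H\triangleq\min\{W,\delta\}$, we conclude that

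$$(p,m)\ge cHW^{n/s}\ge cH^{1+n/s}.$$

On the other hand, $m\le CH$, and $p\ge c$ wherever $m>0$. Therefore

$$\|m\|^2\le CH\,(p,m)\le C\,(p,m)^{\frac{n+2s}{n+s}}.$$

By (3.4) and (3.5), $\|h\|\le Ce^{(n+2s)/(2n+2s)}$. This exponent equals $4/(n+4)$ for $s=2-n/2$. It equals $(1+\beta)/(2+\beta)$ for $n=2$ and $s=\beta$. ■

## 4 The Algorithms

In this section, $\xi_1,\dots,\xi_N$ are independent copies of $\boldsymbol\xi$, and $\lambda$ is a multiplier for $z^\star\triangleq z^\star_\varepsilon$.

### 4.1 Sample Average Approximation

Let $j_N$ and $\Phi_N$ be the sample means of $J$ and $F$. Let $z_N^{\rm SAA}$ solve (1.1) with these functions.

**Theorem 2** *Under the assumptions of Theorem 1, every instance in the class satisfies*

$$\mathbb E\|z_N^{\rm SAA}-z^\star\|^2\le CN^{-\rho}\qquad\forall\,N\ge1.$$

*Proof* Definition 1 imposes its conditions separately on each $\xi$. The sampled problem is therefore an instance of the same class, and Theorem 1 applies to it. Put

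$$X\triangleq\|\nabla(j_N+\lambda\Phi_N)(z^\star)-\nabla\mathcal L_\lambda(z^\star)\|+|\Phi_N(z^\star)-\Phi(z^\star)|.$$

Both terms are errors of sample means at a deterministic point. Lemma 2 gives $X\le C$ and $\mathbb E[X^2]\le C/N$.

Let $\tilde z$ minimize $j_N+\lambda\Phi_N$ over $\mathcal Z_{\rm ad}$. Adding the variational inequalities for $\tilde z$ and $z^\star$, as in [11], gives $\nu\|\tilde z-z^\star\|\le X$. Hence $|\Phi_N(\tilde z)-\Phi(z^\star)|\le CX$. Define

$$\tilde\varepsilon\triangleq\begin{cases}\Phi_N(\tilde z)&\text{if }\lambda>0,\\ \max\{\varepsilon,\Phi_N(\tilde z)\}&\text{if }\lambda=0.\end{cases}$$

Then $\tilde z$ solves the sampled problem at level $\tilde\varepsilon$. Feasibility and complementarity of $z^\star$ give $|\tilde\varepsilon-\varepsilon|\le CX$.

If $\tilde\varepsilon\ge\varepsilon/2$, Theorem 1 yields $\|z_N^{\rm SAA}-\tilde z\|\le CX^\rho$. Otherwise $X\ge c$, and the same bound holds because $\mathcal Z_{\rm ad}$ is bounded. Thus $\|z_N^{\rm SAA}-z^\star\|\le CX^\rho$, and Jensen's inequality finishes the proof. ■

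### 4.2 Online Stochastic Approximation

Fix $\vartheta\in(0,1]$ and put $\tau\triangleq\lfloor N^\vartheta\rfloor^{-1/2}$. Consider [10, Algorithm 2] with one sample per step and the parameters of [10, Theorem 1]. Since all epochs are warm-started, the iterates satisfy $z_1\in\mathcal Z_{\rm ad}$, $w_1=0$ and

$$
\begin{aligned}
z_{t+1}&=P\big(z_t-\tau\nabla J(z_t,\xi_t)-\tau^2w_t\nabla F(z_t,\xi_t)\big),\\
w_{t+1}&=\big(w_t+F(z_t,\xi_t)-\varepsilon+(\nabla F(z_t,\xi_t),z_{t+1}-z_t)\big)_+.
\end{aligned}
$$

The output is $\bar z_N\triangleq N^{-1}\sum_{t=1}^Nz_t$. Proposition 4 and Theorem 1 of [10] state that

$$\mathbb E[j(\bar z_N)]-j(z^\star)\le CN^{-\vartheta/2},\qquad\mathbb E[\Phi(\bar z_N)]-\varepsilon\le CN^{-\vartheta/2}. \tag{4.1}$$

Their constants depend only on $\varepsilon$, the diameter of $\mathcal Z_{\rm ad}$ and the bounds in the first part of Lemma 2. Strong convexity of $\mathcal L_\lambda$ converts such estimates into estimates for the control:

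$$\tfrac\nu2\|z-z^\star\|^2\le j(z)-j(z^\star)+\lambda(\Phi(z)-\varepsilon)\qquad\forall\,z\in\mathcal Z_{\rm ad}. \tag{4.2}$$

For the rest of the paper, we place the origin in $D$ and write $A\triangleq-\kappa_0\Delta$. We also fix $R>0$ and $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{4R}$.

**Proposition 1** *Let Assumption 1 hold with $K$ sufficiently large, and let $\mathfrak C$ be $\mathfrak C_\infty$ or $\mathfrak C_{\rm Lip}$. For every deterministic initial control and all sufficiently large $N$,*

$$\sup_{\mathfrak C}\ \mathbb E\|\bar z_N-z^\star\|^2\asymp N^{-\vartheta/2}.$$

*Proof* The upper bound follows from (4.1) and (4.2).

For the lower bound, let $\boldsymbol\xi$ be a fair random sign, $\kappa\equiv\kappa_0$, $u_d=0$ and $z^\circ\triangleq P(a\chi)$. Set

$$f(\cdot,\xi)\triangleq-z^\circ-(\nu a+\xi)A^2\chi,\qquad\psi(\cdot,\xi)\triangleq u_\xi(a).$$

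Then $F$ and $\nabla F$ vanish on $\mathcal Z_{\rm ad}$, so $w_t=0$ for all $t$. Let $S$ be the solution operator and $Q\triangleq\nu I+S^2$. We have

$$\nabla J(z,\xi)=Q(z-z^\circ)+\nu(z^\circ-a\chi)-\xi\chi.$$

In particular, $z^\star=z^\circ$.

Put $h_t\triangleq z_t-z^\star$. If $\tau\|Q\|\le1$, nonexpansiveness of $P$ gives

$$\mathbb E\|h_{t+1}\|^2\le(1-\nu\tau)\,\mathbb E\|h_t\|^2+C\tau^2.$$

Since $N\ge\tau^{-2}$, it follows that $\mathbb E\|h_t\|^2\le C\tau$ for $t\ge N/2$.

On $B_R$, we have $z^\star=a$, $h_t\ge0$ and

$$h_{t+1}=P_{[0,b-a]}(h_t-\tau Qh_t+\tau\xi_t).$$

Fix $t\ge N/2$ and $k\triangleq\lfloor c_0/\tau\rfloor$, where $0<c_0\le b-a$. We compare $h_{t+i}$ with the walk defined by $Y_0=0$ and $Y_{i+1}=P_{[0,b-a]}(Y_i+\tau\xi_{t+i})$. During its first $k$ steps, this walk is never truncated from above. Hence $Y_k\ge\tau(\sum_{i<k}\xi_{t+i})_+$. Truncation is monotone and 1-Lipschitz, so induction gives

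$$h_{t+k}\ge Y_k-\tau\sum_{i<k}|Qh_{t+i}|\quad\text{on }B_R.$$

Khintchine's inequality now yields

$$\mathbb E\int_{B_R}h_{t+k}\,dx\ge c\tau\sqrt k-Ck\tau^{3/2}\ge c\sqrt\tau,$$

provided that $c_0$ is a small constant and $\tau\le c_0$.

For large $N$, this estimate covers at least a quarter of the iterates. The other iterates contribute nonnegative integrals. Thus $\mathbb E\int_{B_R}(\bar z_N-z^\star)\,dx\ge c\sqrt\tau$, and Cauchy–Schwarz completes the proof. ■

*Remark 1* In this example $\lambda=0$. By (4.2), the exponent of the objective bound in (4.1) is therefore exact for OSA, for every $\vartheta$.

## 5 Examples and Lower Bounds

An *estimator* $\hat z_N$ is any measurable, possibly randomized, function of $u_d$ and of $N$ independently sampled triples $(\kappa,f,\psi)$. No limit is placed on computation. This includes every method whose oracle evaluates $J$, $F$ and their derivatives on $N$ samples in total. The minimax risk over a class $\mathfrak C$ is

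$$\mathcal R_N(\mathfrak C)\triangleq\inf_{\hat z_N}\ \sup_{\mathfrak C}\ \mathbb E\|\hat z_N-z^\star_\varepsilon\|^2.$$

### 5.1 Preparatory Estimates

A *model* consists of a target $u_d$ and finitely many equally likely scenarios $(\kappa^{(i)},f^{(i)})$. We require the bounds of Definition 1 and $f^{(i)}\in L^\infty(D)$. A model determines the operators $S_i$, the states $u_i$ and the objective $j$. Define

$$\Psi(z)\triangleq\mathbb E\int_D\varphi\big(S_i(b-z)\big)\,dx,\qquad q\triangleq-\nabla\Psi(a).$$

Let $y(t)$ minimize $j$ over $\{z\in\mathcal Z_{\rm ad}\mid\Psi(z)\le t\}$. Note that $\Psi$ and $q$ do not depend on the sources or the target.

The variational characterization of $S_i1$ gives

$$\|S_i1\|_1\ge\max_{w\in H_0^1(D)}\int_D\big(2w-\kappa_1|\nabla w|^2\big)\,dx>0.$$

By Jensen's inequality, $\Psi(a)\ge c_*$ for a constant $c_*>0$ that depends only on $D$, $\kappa_1$, $b-a$ and $\varphi$. From now on we assume

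$$\varepsilon\le\varepsilon_0\triangleq c_*/8.$$

The function $\Psi$ is the constraint function for the obstacle $\psi=u_i(b)$. Lemma 2 therefore gives $0\le q\le C$, and $q\ge c(\ell)$ on $D_\ell$.

**Lemma 4** *There is a constant $c_1>0$ with the following property. For every model, if $c_*/4\le t_1<t_0\le\Psi(a)$ and $t_0-t_1\le c_1N^{-1/2}$, then*

$$\mathcal R_N(\mathfrak C_\infty)\ge\tfrac18\|y(t_0)-y(t_1)\|^2.$$

*The same bound holds for $\mathfrak C_{\rm Lip}$ if the conductivities of the model are constant.*

*Proof* Independently of the scenario $i$, toss a coin with success probability $\mu$. Take $\psi=u_i(b)$ after a success and $\psi=u_i(a)$ otherwise. This defines an instance with objective $j$ and with $\Phi=\mu\Psi$ on $\mathcal Z_{\rm ad}$.

For $k\in\{0,1\}$, the choice $\mu_k\triangleq\varepsilon/t_k\in[c,1/2]$ gives the solution $y(t_k)$. The Kullback–Leibler divergence between the two laws of the sample is at most

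$$\frac{N(\mu_0-\mu_1)^2}{\mu_1(1-\mu_1)}\le Cc_1^2.$$

For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. The minimum of the two laws thus has mass at least $1/2$. Integrating

$$\|\hat z_N-y(t_0)\|^2+\|\hat z_N-y(t_1)\|^2\ge\tfrac12\|y(t_0)-y(t_1)\|^2$$

against that minimum proves the claim. ■

If raising the control is cheap only on a small set, then tightening the constraint produces a spike on that set. The next lemma quantifies this.

**Lemma 5** *Let $O,O'\subset D$ have positive measure and let $\sigma\in(0,1]$. Suppose that a model satisfies*

$$\nabla j(a)\ge0\ \text{ on }D,\qquad\nabla j(a)\ge\sigma q\ \text{ on }D\setminus O,\qquad\nabla j(a)\le\sigma q/8\ \text{ on }O'. \tag{5.1}$$

*Then $y(\Psi(a))=a$. Moreover, there is a constant $c_2>0$ such that*

$$\|y(\Psi(a)-e)-a\|\ge\frac e{2\|q\|_{L^2(O)}}\qquad\text{for }0<e\le c_2\,\sigma\|q\|^2_{L^2(O')}.$$

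*Proof* The first condition says that $a$ minimizes $j$ over $\mathcal Z_{\rm ad}$. Hence $y(\Psi(a))=a$.

Put $\eta\triangleq2e/\|q\|^2_{L^2(O')}\le2c_2\sigma$ and $g\triangleq\eta q\mathbf 1_{O'}$. Then $(q,g)=2e$ and $\|g\|^2=2\eta e$. For small $c_2$, we have $a+g\in\mathcal Z_{\rm ad}$ and

$$
\begin{aligned}
\Psi(a+g)&\le\Psi(a)-2e+C\eta e\le\Psi(a)-e,\\
j(a+g)-j(a)&\le\sigma e/4+C\eta e\le\sigma e/2.
\end{aligned}
$$

Let $h\triangleq y(\Psi(a)-e)-a\ge0$. Convexity and comparison with $a+g$ give

$$\sigma\int_{D\setminus O}qh\,dx\le(\nabla j(a),h)\le j(a+h)-j(a)\le\sigma e/2.$$

Convexity of $\Psi$ gives $(q,h)\ge\Psi(a)-\Psi(a+h)\ge e$. Thus $\int_Oqh\,dx\ge e/2$, and Cauchy–Schwarz proves the claim. ■

### 5.2 The Hard Instances

We say that a family of models, indexed by all small $r>0$, has *type* $(s,n')$ if it satisfies (5.1) with

$$\sigma\asymp r^s,\qquad\|q\|^2_{L^2(O)}\asymp\|q\|^2_{L^2(O')}\asymp r^{n'}.$$

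In the examples below, sources and targets have $L^2$ bounds independent of $r$, $K$ and $\varepsilon$. They are therefore admissible once $K$ is large. Fix $\zeta\in C_c^\infty(B_2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1$.

*Example 1 (An interior spike)* Let $a>0$ and $s\triangleq(2-n/2)_+$. Take one scenario with $\kappa\equiv\kappa_0$ and $f=-a$. Set $u_d\triangleq Aw$, where

$$w\triangleq\nu a\big((1-r^s)\chi+r^s\zeta(\cdot/r)\big).$$

Then $\|u_d\|\le C+Cr^{s+n/2-2}\le C$. By (3.1),

$$\nabla j(a)=\nu a-w=\nu a\big(1-\chi+r^s(\chi-\zeta(\cdot/r))\big).$$

This function is nonnegative, vanishes on $O'\triangleq B_r$, and is at least $\nu ar^s$ outside $O\triangleq B_{2r}$. Since $q\le C$ on $D$ and $q\ge c$ near the origin, the family has type $(s,n)$.

*Example 2 (A boundary spike)* Let $a=0$, and let $\partial D$ be $C^2$ near $x_0\in\partial D$. Take one scenario with $\kappa\equiv\kappa_0$ and $f=0$. The function $Aq$ is bounded and nonnegative, and $q>0$ in $D$. Boundary regularity and Hopf's lemma [6, Cor. 8.36, Lemma 3.4] give $|\nabla q|\le C$ and $q\asymp d$ near $x_0$. Put

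$$w\triangleq\big(1-\zeta((\cdot-x_0)/r)\big)q,\qquad u_d\triangleq-Aw.$$

We have $|u_d|\le C/r$ on $D\cap B_{2r}(x_0)$ and $|u_d|\le C$ elsewhere. Since $n\ge2$, it follows that $\|u_d\|\le C$.

Moreover, $\nabla j(0)=w$. Hence (5.1) holds with $\sigma=1$, $O=D\cap B_{2r}(x_0)$ and $O'=D\cap B_r(x_0)$. The family has type $(0,n+2)$.

*Example 3 (A checkerboard with a random centre)* Let $a>0$ and $n=2$. Define $\kappa_\sharp(x)\triangleq\kappa_1$ for $|x_2|<|x_1|$ and $\kappa_\sharp(x)\triangleq\kappa_0$ otherwise. Put $A_\sharp\triangleq-\nabla\cdot(\kappa_\sharp\nabla\,\cdot\,)$. In polar coordinates, let $U\triangleq|x|^\beta\Theta(\phi)$, where $\Theta(\phi+\pi)=-\Theta(\phi)$ and

$$\Theta(\phi)\triangleq\begin{cases}\cos(\beta\phi)&\text{if }|\phi|\le\pi/4,\\ \cot(\beta\pi/4)\,\sin\big(\beta(\pi/2-\phi)\big)&\text{if }\pi/4\le\phi\le3\pi/4.\end{cases}$$

The function $U\in H^1_{\rm loc}(\mathbb R^2)$ is continuous, and it is harmonic in each of the four sectors. Its flux is continuous across their edges because $\tan^2(\beta\pi/4)=\kappa_0/\kappa_1$. Thus $A_\sharp U=0$.

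*Localization.* A source enters $\nabla j$ through the square of the solution operator. We therefore need a compactly supported function $w$ that equals $U$ near the origin and for which $A_\sharp^2w$ is bounded.

Multiply $U$ by a smooth radial cutoff that equals $1$ on $B_R$ and is supported in $B_{2R}$. The product $w_0$ still has continuous values and fluxes across the edges. In each sector, $G\triangleq\Delta w_0$ is smooth up to the edges and supported in $\{R\le|x|\le2R\}$.

For each sector and each of its two edges, choose Cartesian coordinates in which the sector is $\{y_1,y_2>0\}$ and the edge is $\{y_2=0\}$. Within the sector, subtract from $w_0$ the function

$$\Big(\tfrac12G(y_1,0)\,y_2^2+\tfrac16\partial_2G(y_1,0)\,y_2^3\Big)\,\omega(y_2).$$

Here $\omega$ is smooth, equals $1$ near $0$ and vanishes for $y_2\ge R/2$. Each correction is supported away from the other edge, and it changes neither values nor fluxes on its own edge.

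The resulting function $w$ equals $U$ on $B_R$ and is supported in $B_{3R}$. It satisfies $A_\sharp w=-\kappa_\sharp\Delta w$, with the Laplacian taken sectorwise. By construction, $\Delta w=\mathcal O(y_2^2)$ on both sides of each edge. Hence $A_\sharp w$ is piecewise smooth, vanishes near the origin, and vanishes together with its gradient on the edges. It follows that

$$A_\sharp w\in H_0^1(B_{3R}),\qquad A_\sharp^2w\in L^\infty(\mathbb R^2).$$

We also have $|\nabla w(x)|\le C|x|^{\beta-1}$ and $w\in C^{0,\beta}(\mathbb R^2)$.

*The spike.* Let $\mathbf e\triangleq(1,0)$, and define

$$V\triangleq w-w(\cdot-r\mathbf e),\qquad T\triangleq\max V=V(x_r).$$

Since $V(r\mathbf e)=r^\beta$, we have $T\asymp r^\beta$. For $|x|\ge2r$, the gradient bound gives $|V(x)|\le Cr|x|^{\beta-1}$. As $\beta<1$, there is a constant $C_0$ such that $V\le T/2$ outside $O\triangleq B_{C_0r}$. In particular, $x_r\in O$.

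*The model.* Take three scenarios, with pairs $(\kappa^{(i)},w^{(i)})$ equal to

$$\big(\kappa_0,\ 3(\nu a-T)\chi\big),\qquad\big(\kappa_\sharp,\ 3w\big),\qquad\big(\kappa_\sharp(\cdot-r\mathbf e),\ -3w(\cdot-r\mathbf e)\big).$$

Let $A_i\triangleq-\nabla\cdot(\kappa^{(i)}\nabla\,\cdot\,)$. Set $u_d=0$ and $f^{(i)}\triangleq-a-A_i^2w^{(i)}$. By translation invariance, the sources are bounded uniformly in $r$. Since $S_iu_i(a)=-w^{(i)}$, formula (3.1) gives

$$\nabla j(a)=\nu a(1-\chi)+T\chi-V.$$

For small $r$, we have $T\le\nu a$. Then $\nabla j(a)\ge T-V\ge0$, and the first inequality is an equality on $B_{4R}$. It follows that

$$\nabla j(a)\ge T/2\ \text{ on }D\setminus O,\qquad\nabla j(a)(x)\le C|x-x_r|^\beta\ \text{ on }B_{4R}.$$

Recall that $q\le C$ on $D$ and $q\ge c$ on $B_{4R}$. Condition (5.1) therefore holds with $\sigma=cr^\beta$ and $O'=B_{c'r}(x_r)$, if first $c$ and then $c'$ are chosen small. The family has type $(\beta,2)$.

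### 5.3 Main Argument

**Theorem 3** *Let Assumption 1 hold. There are $K_0,\varepsilon_0>0$, depending only on $D,a,b,\kappa_0,\kappa_1,\nu$ and $\varphi$, with the following property. Let $K\ge K_0$ and $0<\varepsilon\le\varepsilon_0$, and let the class $\mathfrak C$ and the exponent $\rho$ be given by a row of Table 1. Then, for all sufficiently large $N$,*

$$cN^{-\rho}\le\mathcal R_N(\mathfrak C)\le CN^{-\rho}.$$

*Proof* The upper bound is Theorem 2. For the lower bound, put $e\triangleq c_1N^{-1/2}$.

Suppose first that $a\ge0$, and consider a family of type $(s,n')$. Choose $r\triangleq C_1e^{1/(n'+s)}$, with the constant $C_1$ so large that $e\le c_2\sigma\|q\|^2_{L^2(O')}$. For large $N$, the radius $r$ is small and $\Psi(a)-e\ge c_*/4$. Lemmas 4 and 5 give

$$\mathcal R_N(\mathfrak C)\ge c\,e^2r^{-n'}\ge c\,N^{-\frac{n'+2s}{2(n'+s)}}.$$

Example 1 yields the exponent $\max\{1/2,4/(n+4)\}$ for $a>0$, and Example 2 yields $1/2$ for $a=0$. Both apply to either class. Example 3 yields $(1+\beta)/(2+\beta)$ for $\mathfrak C_\infty$ when $a>0$ and $n=2$.

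Now let $a<0$, and take one scenario with $\kappa\equiv\kappa_0$. Choose $\tilde\chi\in C_c^\infty(D)$ so close to $1$ in $L^2(D)$ that $z^\circ\triangleq P(a\tilde\chi)$ satisfies $t_0\triangleq\Psi(z^\circ)\ge c_*/2$. By monotonicity, $t_0\le\Psi(a)$.

Set $f=-z^\circ$ and $u_d=\nu aA\tilde\chi$. Then $\nabla j(z^\circ)=\nu(z^\circ-a\tilde\chi)$. Hence $z^\circ$ minimizes $j$ over $\mathcal Z_{\rm ad}$, and $y(t_0)=z^\circ$. Since $\Psi$ is Lipschitz on $\mathcal Z_{\rm ad}$,

$$e\le\Psi(y(t_0))-\Psi(y(t_0-e))\le C\|y(t_0)-y(t_0-e)\|.$$

Lemma 4 gives $\mathcal R_N(\mathfrak C)\ge cN^{-1}$. ■

Under these assumptions the exponent in Theorem 1 is also optimal, since a larger one would improve Theorem 2.

**Corollary 1** *Under the assumptions of Theorem 3, every estimator with values in $\mathcal Z_{\rm ad}$ satisfies, for all sufficiently large $N$,*

$$\sup_{\mathfrak C}\ \max\big\{\mathbb E[j(\hat z_N)]-j(z^\star_\varepsilon),\ \mathbb E[\Phi(\hat z_N)]-\varepsilon\big\}\ge cN^{-\rho}.$$

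*The method of Section 4.2 attains the minimax order for the control if and only if $\vartheta=1$ and $\rho=1/2$.*

*Proof* The first statement follows from Theorem 3, (4.2) and $\lambda\le C$. The second follows from Theorem 3 and Proposition 1. ■

*Remark 2* The dependence on the contrast requires the conductivity to be both rough and random. Consider the subclass of $\mathfrak C_\infty$ with deterministic conductivity, and let $a>0$ and $n\le3$. Then $v(x_0)-v$ is a nonnegative solution of a single equation whose right-hand side is bounded in $L^2$. The weak Harnack inequality [6, Thm. 8.18] gives (3.9) with $s=2-n/2$. The proofs of Theorems 1 and 2 are otherwise unchanged, and Example 1 belongs to this subclass. Its minimax exponent is therefore $4/(n+4)$ for every contrast.

## 6 Conclusion and Outlook

For the tracking problems considered here, the room for improving the guarantees of [10] depends on the lower control bound. If $a=0$, no method based on $N$ samples can improve both rates in (4.1) beyond $N^{-1/2}$ uniformly over the class, despite strong convexity. If $a<0$, SAA recovers the mean square rate $N^{-1}$ without any assumption on the active set. If $a>0$, the rate is set by the regularity of the mean adjoint state.

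One case is not settled: $a>0$, $n=3$ and measurable random conductivities. There our results place the minimax risk between $cN^{-4/7}$ and $CN^{-1/2}$. We have also not tracked the constants as $\varepsilon\downarrow0$, nor treated the advection and mixed boundary conditions of the numerical example in [10].
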